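\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}

\title{Self-normalized testing for a change in trend:\\ a pathwise perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the main theorem of \citet{JZS20}, which provides the limiting null distribution and the consistency of a self-normalized (SN) test for a change in a linear trend. The proof runs along a single path of the scalar partial sum process. One summation by parts replaces the limit theory for recursive regression estimators, and the formula for the derivative of an inverse matrix replaces the determinant calculation for the self-normalizer. The argument shows that the limiting self-normalizer is invertible at all candidate change-points simultaneously. It further yields the consistency of the change-point estimator in a few lines, and applies unchanged to polynomial trends of any degree.
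\end{abstract}

\section{Introduction}

An epidemic curve, viewed in log scale, often passes through phases of roughly constant growth, and it is of interest to know whether and when one phase gave way to another. To study this question for COVID-19, \citet{JZS20}, hereafter JZS, use the piecewise linear trend model
\begin{equation}\label{model}
Y_t=F(t/n)^\top\beta_t+u_t,\qquad F(s)=(1,s)^\top,\qquad t=1,\dots,n,
\end{equation}
where $\beta_t\in\mathbb{R}^2$ is piecewise constant and $\{u_t\}$ is stationary and weakly dependent.

Classical tests for a break in $\beta_t$, such as those of \citet{A93} and \citet{BP98}, call for an estimate of the long-run variance of $\{u_t\}$. Self-normalization \citep{S10,SZ10} avoids this step by dividing by a random quantity in which the same unknown scale appears. JZS construct an SN test for model \eqref{model}. Their main theorem (Theorem 2.1 there) identifies its pivotal null limit and shows that it is consistent, and their Theorem 2.2 shows that the associated estimator locates the break. Later work treats quantile trends \citep{JZS22} and parameters of piecewise stationary series \citep{ZJS22}. For the two theorems of JZS, we know of no proof other than the original one.

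That proof has three components. The null limit is deduced by continuous mapping from Theorem 3.1 of \citet{RS15}, a limit theorem for time series regression whose two cases correspond to linear and nonlinear errors. Under the alternative, the contrast and the self-normalizer are expanded, first at the true break and then away from it. Finally, Lemma A.1 of JZS proves that a certain deterministic matrix is invertible, by inverting a Gram matrix explicitly, writing out a determinant and examining the equality case of the Cauchy--Schwarz inequality. Invertibility of the Brownian self-normalizer at the true break is said to follow by similar arguments. Its invertibility at all candidate locations at once, on which the continuous mapping step relies, is not discussed.

In this paper, we replace these components with two short deterministic lemmas. The first says that the contrast and the self-normalizer converge whenever the partial sums of the data converge uniformly. It is a summation by parts, and it serves the null and the alternative alike. The second gives all the invertibility that is needed, and comes from the identity
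\[
\frac{d}{dr}\,v^\top Q^{-1}w=-\big(v^\top Q^{-1}F(r)\big)\big(w^\top Q^{-1}F(r)\big),
\qquad Q=\int_a^rF(s)F(s)^\top ds .
\]
No entry of an inverse and no determinant is ever computed, so the degree of the trend plays no role. We use no result of JZS or of \citet{RS15}. The probabilistic input consists of three textbook facts: the scalar invariance principle, Skorohod's representation and the nowhere differentiability of Brownian motion.

Several of the ideas are borrowed. Obtaining limits in trend regression from the partial sums of the errors is classical; see \citet{M78} and \citet{B98}. The identity above is the Riccati equation of recursive least squares, a special case of the one in \citet{KB61}. Proving that a Gram matrix of Brownian functionals is nonsingular by excluding linear relations among the paths is familiar in econometrics; see, e.g., \citet{PH90}. From JZS we keep the plan of bounding the statistic below at the true break and above away from it. What we add is the use of the Riccati identity to settle the random and the deterministic invertibility problems together, and the resulting pathwise proof.

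\section{Methodology}

Section 2.1 recalls the test and states the theorems. Section 2.2 states the two lemmas behind them. All proofs are in Appendix A.

\subsection{Testing for a single change-point}

Fix trimming parameters $0<\epsilon<1/2$ and $0<\delta<\epsilon/2$. The hypotheses are
\[
H_0:\ \beta_1=\dots=\beta_n
\qquad\text{and}\qquad
H_a:\ \beta_t=\beta^{(1)}+\bb\,\mathbf{1}\{t>\tau\},\quad \bb\neq0,
\]
where $\tau=\lfloor\kappa n\rfloor$ for a fixed $\kappa\in(\epsilon,1-\epsilon)$. The coefficients may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $z^{\otimes2}=zz^\top$. The condition on the errors is that of JZS.

\begin{ass}\label{ass}
The sequence $\{u_t\}$ is strictly stationary and centered, $\E u_t^4<\infty$, and $\Gamma^2=\lim_n n^{-1}\mathrm{Var}(\sum_{t=1}^nu_t)\in(0,\infty)$. For i.i.d.\ variables $\{e_t\}$ with mean $0$ and variance $1$, one of the following holds.

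(i) $u_t=\sum_{j\ge0}c_je_{t-j}$ with $\sum_j j|c_j|<\infty$.

(ii) $u_t=g(e_t,e_{t-1},\dots)$ with $g$ measurable, and $\|u_j-u_j'\|_4=O(\chi^j)$ for some $\chi\in(0,1)$, where $u_j'$ is $u_j$ with $e_0$ replaced by an independent copy.
\end{ass}

Let $h=\lfloor\epsilon n\rfloor$ and $d=\lfloor\delta n\rfloor+2$, and let $\widehat\beta_{i,j}$ be the OLS coefficient of the data on $F(t/n)$ over the block $i\le t\le j$. Two adjacent blocks are compared through
\[
C_n(i,k,j)=\frac{(k-i)(j-k)}{n(j-i)}\big(\widehat\beta_{i+1,k}-\widehat\beta_{k+1,j}\big).
\]
The contrast, the self-normalizer and the test statistic are
\begin{gather}
D_n(k)=C_n(0,k,n),\qquad
V_n(k)=\frac1n\sum_{i=d}^{k-d}C_n(0,i,k)^{\otimes2}+\frac1n\sum_{i=k+d}^{n-d}C_n(k,i,n)^{\otimes2},\label{DV}\\
T_n(k)=D_n(k)^\top V_n(k)^{-1}D_n(k),\qquad G_n=\max_{h\le k\le n-h}T_n(k).\label{Gn}
\end{gather}
After a shift of the index by one in the second sum, $\sqrt nD_n(k)$ and $nV_n(k)$ are the quantities $D_n(1,k,n)$ and $V_{n,\delta}(1,k,n)$ of JZS. Hence $G_n$ is exactly their statistic. We put $T_n(k)=0$ if $V_n(k)$ is singular; the value chosen does not affect the results.

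The same objects can be formed from any continuous path $x:[0,1]\to\mathbb{R}$. For real $a,c$, let $Q(a,c)=\int_a^cF(s)F(s)^\top ds=-Q(c,a)$, which is positive definite when $a<c$. For $0\le a<r<c\le1$ and $\eta\in[\epsilon,1-\epsilon]$, define
\begin{align}
\beta_x(a,c)&=Q(a,c)^{-1}\Big\{F(c)x(c)-F(a)x(a)-\int_a^cF'(s)x(s)\,ds\Big\},\label{betax}\\
C_x(a,r,c)&=\frac{(r-a)(c-r)}{c-a}\big\{\beta_x(a,r)-\beta_x(r,c)\big\},\qquad D_x(\eta)=C_x(0,\eta,1),\nonumber\\
V_x(\eta)&=\int_\delta^{\eta-\delta}C_x(0,r,\eta)^{\otimes2}dr+\int_{\eta+\delta}^{1-\delta}C_x(\eta,r,1)^{\otimes2}dr,\nonumber
\end{align}
and let $T_x(\eta)=D_x(\eta)^\top V_x(\eta)^{-1}D_x(\eta)$ when the inverse exists. The function $\beta_x$ is continuous, and so are $D_x$ and $V_x$. For a standard Brownian motion $B$, the braces in \eqref{betax} equal $\int_a^cF\,dB$. Thus $D_B$ and $V_B$ are the processes $D$ and $V_\delta$ of JZS.

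\begin{thm}\label{main}
Let Assumption \ref{ass} hold. With probability one, $V_B(\eta)$ is positive definite for all $\eta\in[\epsilon,1-\epsilon]$. Moreover:

(i) Under $H_0$,
\begin{equation}\label{null}
G_n\overset{\mathcal D}{\longrightarrow}G(\epsilon,\delta):=\sup_{\eta\in(\epsilon,1-\epsilon)}D_B(\eta)^\top V_B(\eta)^{-1}D_B(\eta).
\end{equation}

(ii) Under $H_a$ with $n\|\bb\|^2\to L\in[0,\infty]$, for every $K>0$,
\begin{equation}\label{power}
\liminf_{n\to\infty}\Prob(G_n>K)\ge\Prob(Z_L>K),\qquad
Z_L=\frac{\big(\kappa(1-\kappa)\sqrt L/\Gamma-\|D_B(\kappa)\|\big)_+^2}{\tr V_B(\kappa)}.
\end{equation}
In particular, $\lim_{L\to\infty}\liminf_{n\to\infty}\Prob(G_n>K)=1$.
\end{thm}

The last assertion is what JZS write as $\lim_{L}\lim_{n}G_n=\infty$ in probability. The bound \eqref{power} does not involve the direction of $\bb$, which need not converge. Note also that the inverse in \eqref{null} is missing from display (2.5) in the arXiv version of JZS; this is a misprint, as \eqref{Gn} shows.

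The change-point is estimated by a maximizer $\widehat\tau$ of $T_n(k)$ over $h\le k\le n-h$. The next result is Theorem 2.2 of JZS.

\begin{thm}\label{consis}
Let Assumption \ref{ass} hold. Under $H_a$ with $n\|\bb\|^2\to\infty$, we have $\widehat\tau/n\to\kappa$ in probability.
\end{thm}

\subsection{Reduction to a single path}

Neither of the following lemmas involves probability.

\begin{lemma}\label{conv}
Compute \eqref{DV} from real numbers $y_{n,1},\dots,y_{n,n}$ whose path $x_n(r)=n^{-1}\sum_{t\le nr}y_{n,t}$ converges uniformly on $[0,1]$ to a continuous function $x$. If $k_n/n\to\eta\in[\epsilon,1-\epsilon]$, then
\[
D_n(k_n)\to D_x(\eta)\quad\text{and}\quad V_n(k_n)\to V_x(\eta).
\]
Hence $T_n(k_n)\to T_x(\eta)$ if $V_x(\eta)$ is invertible. The same holds when $n$ runs through a subsequence.
\end{lemma}

\begin{lemma}\label{inv}
Let $\eta\in[\epsilon,1-\epsilon]$. The matrix $V_x(\eta)$ is positive definite in each of the following cases:

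(i) $x$ is continuous and nowhere differentiable;

(ii) $\eta\ne\kappa$ and $x(r)=m_\theta(r):=\int_0^rF(s)^\top\theta\,\mathbf{1}\{s>\kappa\}\,ds$ for some $\theta\ne0$.
\end{lemma}

Theorem \ref{main} uses only case (i). The hypothesis of that case does not mention $\eta$, so a single null set serves all candidate change-points. Case (ii) describes the path seen when the break dominates the noise, and is used for Theorem \ref{consis}.

\begin{thebibliography}{99}
\bibitem[Andrews(1993)]{A93} Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. \emph{Econometrica} 61, 821--856.
\bibitem[Bai and Perron(1998)]{BP98} Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.
\bibitem[Billingsley(1999)]{Bi99} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
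\bibitem[Bischoff(1998)]{B98} Bischoff, W. (1998). A functional central limit theorem for regression models. \emph{Ann. Statist.} 26, 1398--1410.
\bibitem[Jiang, Zhao and Shao(2020)]{JZS20} Jiang, F., Z. Zhao and X. Shao (2020). Time series analysis of COVID-19 infection curve: a change-point perspective. arXiv:2007.04553.
\bibitem[Jiang, Zhao and Shao(2022)]{JZS22} Jiang, F., Z. Zhao and X. Shao (2022). Modelling the COVID-19 infection trajectory: a piecewise linear quantile trend model. \emph{J. R. Stat. Soc. B} 84, 1589--1607.
\bibitem[Kalman and Bucy(1961)]{KB61} Kalman, R. E. and R. S. Bucy (1961). New results in linear filtering and prediction theory. \emph{J. Basic Eng.} 83, 95--108.
\bibitem[MacNeill(1978)]{M78} MacNeill, I. B. (1978). Limit processes for sequences of partial sums of regression residuals. \emph{Ann. Probab.} 6, 695--698.
\bibitem[Paley, Wiener and Zygmund(1933)]{PWZ33} Paley, R. E. A. C., N. Wiener and A. Zygmund (1933). Notes on random functions. \emph{Math. Z.} 37, 647--668.
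\bibitem[Phillips and Hansen(1990)]{PH90} Phillips, P. C. B. and B. E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. \emph{Rev. Econ. Stud.} 57, 99--125.
\bibitem[Rho and Shao(2015)]{RS15} Rho, Y. and X. Shao (2015). Inference for time series regression models with weakly dependent and heteroscedastic errors. \emph{J. Bus. Econ. Statist.} 33, 444--457.
\bibitem[Shao(2010)]{S10} Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72, 343--366.
\bibitem[Shao and Zhang(2010)]{SZ10} Shao, X. and X. Zhang (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\bibitem[Wu(2005)]{W05} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem[Zhao, Jiang and Shao(2022)]{ZJS22} Zhao, Z., F. Jiang and X. Shao (2022). Segmenting time series via self-normalisation. \emph{J. R. Stat. Soc. B} 84, 1699--1725.
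\end{thebibliography}

\clearpage
\begin{center}
\textbf{\large Supplement to ``Self-normalized testing for a change in trend:\\ a pathwise perspective''}
\end{center}
\appendix

Appendix A proves the two theorems and then the two lemmas. Appendix B covers trends of higher degree.

\section{Proofs}

We quote three classical results. The space $D[0,1]$ carries the Skorohod topology, and $\Rightarrow$ denotes weak convergence in it.

\begin{itemize}
\item[(F1)] If $\{u_t\}$ is stationary, ergodic, centered and square integrable, and $\sum_{k\ge1}\|\E(u_k\mid u_s,\,s\le0)\|_2<\infty$, then the long-run variance $\Gamma^2$ exists. If it is positive, then $X_n(r):=(\Gamma\sqrt n)^{-1}\sum_{t\le nr}u_t\Rightarrow B(r)$ \citep[Theorem 19.1]{Bi99}.
\item[(F2)] If $X_n\Rightarrow B$, then copies of $X_n$ and $B$ can be defined on one probability space so that $X_n\to B$ almost surely \citep[Theorem 6.7]{Bi99}. The convergence is uniform because $B$ is continuous.
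\item[(F3)] Almost every Brownian path is nowhere differentiable \citep{PWZ33}.
\end{itemize}

It is well known that (F1) applies under Assumption \ref{ass}. We include the check, which uses the projections of \citet{W05}. As a function of an i.i.d.\ sequence, $\{u_t\}$ is ergodic. Let $\mathcal F_t=\sigma(e_s,s\le t)$ and $\rho_j=\|\E(u_j\mid\mathcal F_0)-\E(u_j\mid\mathcal F_{-1})\|_2$. In case (i), $\rho_j=|c_j|$. In case (ii), $\rho_j=\|\E(u_j-u_j'\mid\mathcal F_0)\|_2=O(\chi^j)$. Since $\bigcap_t\mathcal F_t$ is trivial, $\E(u_k\mid\mathcal F_{-i})\to0$ in $L^2$ as $i\to\infty$. Jensen's inequality and telescoping then give
\[
\sum_{k\ge1}\|\E(u_k\mid u_s,\,s\le0)\|_2\le\sum_{k\ge1}\|\E(u_k\mid\mathcal F_0)\|_2\le\sum_{k\ge1}\sum_{j\ge k}\rho_j=\sum_{j\ge1}j\rho_j<\infty .
\]

The jumps of $X_n$ determine $u_1,\dots,u_n$, and the limit statements in both theorems depend only on the law of the sample for each $n$. We may therefore work on the space given by (F2). By (F3), almost every outcome there satisfies
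\begin{equation}\label{path}
X_n\to B\ \text{uniformly},\qquad B\ \text{is continuous and nowhere differentiable}.
\end{equation}
We fix such an outcome in the next two proofs.

Adding $F(t/n)^\top\beta$ to the data in a block adds $\beta$ to the OLS coefficient of that block. Hence $T_n$ is unchanged when a common linear trend is subtracted from the data. It is also unchanged when the data are multiplied by a positive constant.

\bigskip
\noindent\textsc{Proof of Theorem \ref{main}.}
By Lemma \ref{inv}(i), $V_B(\eta)$ is positive definite for every $\eta\in[\epsilon,1-\epsilon]$. So $T_B$ is continuous on this interval, and its maximum is $G(\epsilon,\delta)$.

(i) Under $H_0$ we may compute $T_n$ from $y_{n,t}=\sqrt n\,u_t/\Gamma$, whose path is $X_n$. By Lemma \ref{conv}, $T_n(k_n)\to T_B(\eta)$ whenever $k_n/n\to\eta$. Taking $k_n=\lfloor n\eta\rfloor$ for each $\eta\in(\epsilon,1-\epsilon)$ gives $\liminf_nG_n\ge G(\epsilon,\delta)$. Next let $k_n$ maximize $T_n$, and pass to a subsequence along which $G_n$ tends to its upper limit and $k_n/n$ converges. This gives $\limsup_nG_n\le G(\epsilon,\delta)$. Thus $G_n\to G(\epsilon,\delta)$ almost surely, and \eqref{null} follows.

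(ii) Compute \eqref{DV} from $\sqrt n\,Y_t/\Gamma$, and let $D_n^0,V_n^0$ be the same quantities computed from $\sqrt n\,u_t/\Gamma$. Each term of $V_n(\tau)$ compares two blocks on the same side of $\tau$, so
\[
V_n(\tau)=V_n^0(\tau),\qquad D_n(\tau)=D_n^0(\tau)-\frac{\tau(n-\tau)}{n^2}\,\frac{\sqrt n\,\bb}{\Gamma}.
\]
By Lemma \ref{conv}, $D_n^0(\tau)\to D_B(\kappa)$ and $V_n^0(\tau)\to V_B(\kappa)$. For large $n$, the matrix $V_n(\tau)$ is therefore positive definite, and $T_n(\tau)\ge\|D_n(\tau)\|^2/\tr V_n(\tau)$. Since $h\le\tau\le n-h$, the triangle inequality yields
\begin{equation}\label{lower}
\liminf_nG_n\ge\liminf_nT_n(\tau)\ge Z_L .
\end{equation}
Fatou's lemma gives \eqref{power}. The last assertion holds because $Z_L\to\infty$ almost surely as $L\to\infty$. \qed

\bigskip
\noindent\textsc{Proof of Theorem \ref{consis}.}
Suppose that $\widehat\tau/n\not\to\kappa$ at an outcome satisfying \eqref{path}. Along a subsequence, $\widehat\tau/n\to\eta\in[\epsilon,1-\epsilon]\setminus\{\kappa\}$ and $\bb/\|\bb\|\to\theta\ne0$. Compute $T_n$ from $y_{n,t}=\{Y_t-F(t/n)^\top\beta^{(1)}\}/\|\bb\|$. The path of these data is
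\[
\frac{\Gamma X_n(r)}{\sqrt n\,\|\bb\|}+\frac1n\sum_{\tau<t\le nr}F(t/n)^\top\frac{\bb}{\|\bb\|},
\]
which tends to $m_\theta(r)$ uniformly. By Lemmas \ref{conv} and \ref{inv}(ii), $G_n=T_n(\widehat\tau)\to T_{m_\theta}(\eta)<\infty$ along the subsequence. This contradicts \eqref{lower} with $L=\infty$. \qed

\bigskip
\noindent\textsc{Proof of Lemma \ref{conv}.}
For $a=i/n<c=j/n$, summation by parts gives the exact identity
\[
\frac1n\sum_{t=i+1}^jF(t/n)\,y_{n,t}=F(c)x_n(c)-F(a)x_n(a)-\int_a^cF'(s)x_n(s)\,ds .
\]
Also $n^{-1}\sum_{t=i+1}^jF(t/n)^{\otimes2}=Q(a,c)+O(1/n)$, uniformly in $i,j$. On the compact set $\{(a,c)\in[0,1]^2:c-a\ge\delta\}$, both $Q^{-1}$ and $\beta_x$ are continuous and hence bounded. Comparing with \eqref{betax}, we obtain
\[
\max_{j-i\ge\delta n}\big\|\widehat\beta_{i+1,j}-\beta_x(i/n,j/n)\big\|\to0 .
\]
For large $n$, every block in $D_n(k_n)$ and $V_n(k_n)$ has at least $\delta n$ terms. In particular, $D_n(k_n)\to D_x(\eta)$. The first term of $V_n(k_n)$ is the integral of $C_n(0,\lfloor nr\rfloor,k_n)^{\otimes2}$ over $d/n\le r<(k_n-d+1)/n$. The integrand is uniformly bounded and tends to $C_x(0,r,\eta)^{\otimes2}$ for each $r\in(\delta,\eta-\delta)$. By bounded convergence, this term tends to the first integral in $V_x(\eta)$. The second term is treated identically. \qed

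\bigskip
\noindent\textsc{Proof of Lemma \ref{inv}.}
For real $a$ and a vector $v\ne0$, let $f_{a,v}(r)=v^\top Q(a,r)^{-1}F(r)$. This is a rational function of $r$, finite at every real $r\ne a$. Since $\partial_rQ(a,r)=F(r)F(r)^\top$, differentiating the inverse gives
\begin{equation}\label{ric}
\frac{d}{dr}\,v^\top Q(a,r)^{-1}w=-f_{a,v}(r)f_{a,w}(r),\qquad r\ne a .
\end{equation}
As $r\downarrow a$, we have $v^\top Q(a,r)^{-1}v\ge\|v\|^2/\tr Q(a,r)\to\infty$, so its derivative $-f_{a,v}^2$ cannot stay bounded. Therefore $f_{a,v}$ \emph{has a pole at $a$}. In particular, it has only finitely many zeros.

Now suppose that $v^\top V_x(\eta)v=0$ for some $v\ne0$. The integrands in $V_x(\eta)$ are continuous, so
\begin{align}
v^\top\{\beta_x(0,r)-\beta_x(r,\eta)\}&=0\quad\text{for }\delta<r<\epsilon-\delta,\label{left}\\
v^\top\{\beta_x(\eta,r)-\beta_x(r,1)\}&=0\quad\text{for }1-\epsilon+\delta<r<1-\delta.\label{right}
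\end{align}
Both intervals are nonempty because $2\delta<\epsilon$.

(i) Insert \eqref{betax} into \eqref{left} and collect the two terms that contain $x(r)$. The result is
\[
\{f_{0,v}(r)-f_{\eta,v}(r)\}\,x(r)=\psi(r),
\]
where $\psi$ is differentiable, being built from rational functions, constants and indefinite integrals of the continuous function $F'x$. The factor in braces is rational, and it has a pole at $0$ because $f_{\eta,v}$ is finite there. It is therefore nonzero on some open subinterval of $(\delta,\epsilon-\delta)$. Dividing by it shows that $x$ is differentiable on that subinterval, a contradiction.

(ii) For $x=m_\theta$, integration by parts turns \eqref{betax} into $\beta_x(a,c)=Q(a,c)^{-1}Q(a\vee\kappa,c\vee\kappa)\theta$. Put $w=Q(\kappa,\eta)\theta$, which is nonzero since $\eta\ne\kappa$. Recall that $\epsilon<\kappa<1-\epsilon$. If $\eta>\kappa$, the vector in braces in \eqref{left} is
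\[
0-Q(r,\eta)^{-1}w=Q(\eta,r)^{-1}w .
\]
If $\eta<\kappa$, the vector in braces in \eqref{right} is
\[
Q(\eta,r)^{-1}Q(\kappa,r)\theta-\theta=Q(\eta,r)^{-1}w .
\]
In either case $v^\top Q(\eta,r)^{-1}w$ vanishes on an open interval. By \eqref{ric}, so does $f_{\eta,v}f_{\eta,w}$. This is impossible, since each factor has finitely many zeros. \qed

\section{Piecewise polynomial trend model}

Fix $p\ge1$ and keep $0<\delta<\epsilon/2$. In \eqref{model} and throughout Section 2, take
\[
F(s)=(1,s,\dots,s^p)^\top,\qquad \beta_t\in\mathbb{R}^{p+1},\qquad d=\lfloor\delta n\rfloor+p+1 .
\]
Then \eqref{Gn} becomes the statistic $G_n^{(p)}$ in Appendix B of JZS, where the testing result is stated and its proof omitted. That appendix also admits $\delta=0$, a value which their main theorem excludes and which we do not consider. It states no counterpart of Theorem \ref{consis}.

\begin{thm}
For every fixed $p\ge1$, Theorems \ref{main} and \ref{consis} hold with these definitions.
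\end{thm}

\noindent\textsc{Proof.}
The only property of $F$ used in Appendix A is that its entries are linearly independent polynomials. This makes $Q(a,c)$ polynomial in $(a,c)$ and positive definite for $a<c$. The only properties of $d$ used are $d\ge\delta n$ and $d/n\to\delta$. Hence the proofs apply word for word. \qed

\end{document}
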